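\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\MC}{\mathrm{MC}}

\title{A short proof of the tetrachotomy for positive equality-free logic on finite, temporal and Random Graph templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-checking positive equality-free logic on a fixed finite structure of finite relational signature is in Logspace, NP-complete, co-NP-complete or Pspace-complete. Bodirsky, Kozik, Madelaine, Martin and Wrona showed that the case is determined by whether quantifier prefixes distribute over conjunction and over disjunction. With separate arguments, they extended this to equality languages, temporal languages and first-order expansions of the Random Graph.

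We give a shorter proof of these classifications. Hardness comes from the six monotone Boolean functions of two arguments. Membership in NP comes from one use of the pigeonhole principle for finite templates, and from one infinite play of the evaluation game for the infinite ones. The proof covers all first-order reducts of the Random Graph of finite signature, which those authors left open.
\end{abstract}

\section{Introduction}

Fix a structure $\B$ of finite relational signature, the \emph{template}. The problem $\MC(\B)$ asks whether $\B$ satisfies a given sentence built from atoms with $\forall,\exists,\wedge,\vee$. Neither negation nor equality is available. Forbidding $\vee$ gives the quantified constraint satisfaction problem, and forbidding $\forall$ as well gives the constraint satisfaction problem.

Madelaine and Martin \cite{MM11,MM18} proved that, for finite $\B$, the problem $\MC(\B)$ is in Logspace, NP-complete, co-NP-complete or Pspace-complete. They used a Galois connection with surjective hyper-operations and a structure theory of $U$-$X$-cores. Bodirsky, Kozik, Madelaine, Martin and Wrona \cite{BKMMW} removed both ingredients. Building on the treatment of existential positive logic by Bodirsky, Hermann and Richoux \cite{BHR}, they say that a connective \emph{breaks} if some quantifier prefix fails to distribute over it. The four complexities then correspond to the four possible sets of broken connectives.

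Most of the work in \cite{BKMMW} goes into showing that $\MC(\B)$ is in NP when $\vee$ does not break. For finite templates this is done by repeatedly exchanging quantifiers. For each of three families of infinite templates, a strategy for the universal player is named in advance, and any failure of that strategy is turned into a formula that breaks $\vee$. For equality languages and temporal languages, this takes an induction on the number of parameters and an analysis of definable relations. For the Random Graph, it needs the edge relation to be in the template.

We keep the notion of breaking and the Logspace algorithm from \cite{BKMMW}, and replace the other steps. All three hardness results follow by substituting formulas for the literals of a quantified Boolean formula, with no clause gadgets. For finite templates, a single pigeonhole sentence shows that all universal variables can be set to one element. These two arguments adapt to alternating quantifiers the proofs of Theorem~5 and Proposition~7 of \cite{BHR}.

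The main new step is for infinite templates, where we do not choose a strategy in advance. If $\vee$ does not break, the universal player always has a reply that is correct for all false sentences at once. We let his opponent list the whole domain, record his replies, and read a strategy off a subsequence of them. This never examines the relations of the template. It proves the tetrachotomy for all first-order reducts of $(\mathbb{Q};<)$ and of the Random Graph, and these include the three infinite families of \cite{BKMMW}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hard} contains the results that hold for every template. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite templates, independently of each other. Section~\ref{sec:final} answers two further questions from \cite{BKMMW}.

\section{Preliminaries}\label{sec:prelim}

Structures have a non-empty domain and a finite relational signature, and $B$ is the domain of $\B$. Formulas over $\B$ are always positive and equality-free, and truth means truth in $\B$. We write $\Q$ for a prefix of quantifiers on distinct variables. The notation $\Q\phi$ assumes that $\Q$ binds all free variables of $\phi$. Quantifiers on unused variables may be added or deleted freely. In particular, an input can be brought in logarithmic space to the form $\Q_n\theta$, where $\theta$ is quantifier-free and
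\[
\Q_n:=\exists y_1\forall x_1\ldots\exists y_n\forall x_n .
\]
We view this sentence as a game. Existential (she) and Universal (he) choose values for their variables in prefix order, and she wins if $\theta$ holds. Reductions are logspace many-one.

Following \cite{BKMMW}, we say that
\begin{itemize}
\item \emph{$\wedge$ breaks on $\B$} if there are true sentences $\Q\phi_1$, $\Q\phi_2$ with $\Q(\phi_1\wedge\phi_2)$ false;
\item \emph{$\vee$ breaks on $\B$} if there are false sentences $\Q\phi_1$, $\Q\phi_2$ with $\Q(\phi_1\vee\phi_2)$ true.
\end{itemize}
We call $(\Q,\phi_1,\phi_2)$ a \emph{witness}. One may take $\phi_1,\phi_2$ quantifier-free, by renaming their bound variables apart and moving their quantifiers to the end of $\Q$. If $\vee$ does not break, then induction on $r\geq1$ gives
\begin{equation}\label{eq:prime}
\Q\phi_1,\ldots,\Q\phi_r\text{ are all false}\quad\Longrightarrow\quad\Q(\phi_1\vee\dots\vee\phi_r)\text{ is false.}
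\end{equation}

The \emph{Random Graph} $(V;E)$ is the countable graph with the \emph{extension property}: for all disjoint finite $X,Y\subseteq V$, some vertex outside $X\cup Y$ is adjacent to all of $X$ and none of $Y$. A \emph{first-order reduct} of a structure $\mathcal{A}$ is a structure on the same domain whose relations are definable in $\mathcal{A}$ in full first-order logic, without parameters. The first-order reducts of $(\mathbb{Q};=)$ and $(\mathbb{Q};<)$ are the \emph{equality languages} and \emph{temporal languages}, respectively.

Let $\B$ be a first-order reduct of $\mathcal{A}$, where $\mathcal{A}$ is $(\mathbb{Q};<)$ or $(V;E)$. The \emph{diagram} of a tuple records which entries are equal and which pairs are related by $<$ or $E$. It is thus a partition of the positions, with a linear order or a graph on the classes. Both choices of $\mathcal{A}$ are homogeneous: tuples with the same diagram are related by an automorphism of $\mathcal{A}$, hence of $\B$. So the truth of a formula at a tuple depends only on the diagram. Consequently there are only finitely many inequivalent formulas in any given finite set of free variables. Also, quantifier-free formulas can be evaluated on diagrams in polynomial time, using a finite table for each relation of $\B$.

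\begin{lemma}\label{lem:pspace}
If $\B$ is finite, or a first-order reduct of $(\mathbb{Q};<)$ or $(V;E)$, then $\MC(\B)$ is in Pspace.
\end{lemma}
\begin{proof}
Search the game tree depth-first. For finite $\B$, store the moves made so far. Otherwise store their diagram, and branch over its extensions by one position. By homogeneity, each such extension is realised by some move.
\end{proof}

\subsection{Duality}

Let $\overline{\B}$ be obtained from $\B$ by complementing every relation. Each of the three classes in Lemma~\ref{lem:pspace} is closed under this operation.

\begin{lemma}[cf.\ \cite{MM18,BKMMW}]\label{lem:dual}
The connective $\wedge$ breaks on $\B$ iff $\vee$ breaks on $\overline{\B}$. The problem $\MC(\B)$ is in co-NP iff $\MC(\overline{\B})$ is in NP.
\end{lemma}
\begin{proof}
Exchange $\forall$ with $\exists$ and $\wedge$ with $\vee$. By de Morgan's laws, a sentence is true in $\B$ iff the resulting sentence is false in $\overline{\B}$.
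\end{proof}

\section{Hardness}\label{sec:hard}

\begin{lemma}\label{lem:hard}
Let $\B$ be any structure. Then $\MC(\B)$ is NP-hard if $\wedge$ breaks, co-NP-hard if $\vee$ breaks, and Pspace-hard if both break.
\end{lemma}
\begin{proof}
Take a prenex quantified Boolean sentence whose matrix is built from literals with $\wedge$ and $\vee$. Give each variable $p$ a copy $(\Q^p,\phi^p_1,\phi^p_2)$, on fresh variables, of a fixed witness: the one for $\wedge$ if $p$ is existential, and the one for $\vee$ if $p$ is universal. Replace the quantifier on $p$ by $\Q^p$, the literal $p$ by $\phi^p_1$, and the literal $\neg p$ by $\phi^p_2$.

To see that this preserves the truth value, replace one variable at a time, from the outside in. When $p$ is reached, fix values for all variables quantified before it. The subformula after the quantifier on $p$ is then a monotone Boolean function $M(\alpha,\beta)$ of the truth values put in place of the literals $p$ and $\neg p$. We must compare $\exists p\,M(p,\neg p)$ or $\forall p\,M(p,\neg p)$ with $\Q^p M(\phi^p_1,\phi^p_2)$. There are six possibilities for $M$, and both sides take the following values.
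\[
\begin{array}{c|cccccc}
M & 0 & \alpha\wedge\beta & \alpha & \beta & \alpha\vee\beta & 1\\ \hline
p\text{ existential} & 0&0&1&1&1&1\\
p\text{ universal} & 0&0&0&0&1&1
\end{array}
\]
For the Boolean side this is immediate. For the other side, three of the four middle entries of each row are the definition of a witness, and the fourth follows by monotonicity.

Evaluating such Boolean sentences is Pspace-hard \cite{SM}. It is NP-hard when all variables are existential and co-NP-hard when all are universal \cite{Cook}, and in these cases only one witness is used.
\end{proof}

When there is no witness at all, we use the algorithm of \cite[Lemma~5]{BKMMW}.

\begin{lemma}\label{lem:log}
Let $\B$ be any structure. If neither connective breaks, then $\MC(\B)$ is in Logspace.
\end{lemma}
\begin{proof}
By the hypothesis and monotonicity, every prefix distributes over $\wedge$ and $\vee$. So a prenex sentence $\Q\theta$ can be evaluated by replacing each atom $\gamma$ of $\theta$ with the truth value of $\Q\gamma$. Up to renaming and unused quantifiers there are finitely many sentences $\Q\gamma$, so these values can be read from a fixed table. What remains is a Boolean formula without variables, which can be evaluated in Logspace \cite{Buss}.
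\end{proof}

\section{The finite case}\label{sec:finite}

For a prenex sentence $\Phi$ and $u\in B$, let $\Phi[u]$ be obtained by deleting the universal quantifiers and giving their variables the value $u$. Clearly $\Phi$ implies $\Phi[u]$. Evaluating $\Phi[u]$ in place of $\Phi$ is the algorithm of \cite{MM18}, and we justify it directly.

\begin{lemma}\label{lem:finite}
Let $\B$ be finite and suppose that $\vee$ does not break. Then there is $u\in B$ such that every prenex sentence $\Phi$ has the same truth value as $\Phi[u]$. Hence $\MC(\B)$ is in NP.
\end{lemma}
\begin{proof}
Otherwise, for each $u\in B$ there is a false $\Phi_u$ with $\Phi_u[u]$ true. Moving the existential quantifiers to the front keeps $\Phi_u$ false and does not change $\Phi_u[u]$. After padding and renaming, we may therefore assume that
\[
\Phi_u=\exists\bar y_u\,\forall x_1\ldots\forall x_n\ \theta_u(\bar y_u,x_1,\ldots,x_n),
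\]
with a common $n\geq1$ and pairwise disjoint tuples $\bar y_u$. Put $N=n|B|$ and consider
\[
\exists(\bar y_u)_{u\in B}\ \forall x_1\ldots\forall x_N\ \bigvee_{u\in B}\ \bigvee_{1\leq i_1<\dots<i_n\leq N}\theta_u(\bar y_u,x_{i_1},\ldots,x_{i_n}).
\]
This sentence is true: Existential chooses each $\bar y_u$ so that $\theta_u(\bar y_u,u,\ldots,u)$ holds, and Universal must play some $u$ at least $n$ times. But the same prefix followed by any one disjunct is equivalent to some $\Phi_u$, and so is false. This contradicts \eqref{eq:prime}.

Finally, $\Phi[u]$ is decided in NP by guessing the existential variables.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $\B$ be finite. Then $\MC(\B)$ is
\begin{itemize}
\item in Logspace, if neither $\wedge$ nor $\vee$ breaks on $\B$;
\item NP-complete, if only $\wedge$ breaks;
\item co-NP-complete, if only $\vee$ breaks;
\item Pspace-complete, if both break.
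\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hard} gives the lower bounds. The upper bounds come, in order, from Lemma~\ref{lem:log}, from Lemma~\ref{lem:finite}, from Lemma~\ref{lem:finite} for $\overline{\B}$ together with Lemma~\ref{lem:dual}, and from Lemma~\ref{lem:pspace}.
\end{proof}

\section{The infinite case}\label{sec:infinite}

Until Theorem~\ref{thm:infinite}, let $\B$ be a first-order reduct of $(\mathbb{Q};<)$ or $(V;E)$ on which $\vee$ does not break. We show that $\MC(\B)$ is in NP.

A \emph{play} of $n$ rounds is a tuple $(a_1,c_1,\ldots,a_n,c_n)$ of values for the variables $y_1,x_1,\ldots,y_n,x_n$. Call it \emph{decisive} if $\Q_n\phi$ is true for every formula $\phi(y_1,x_1,\ldots,y_n,x_n)$ that holds at the play. Here $\phi$ may contain quantifiers. The empty play is decisive, and being decisive depends only on the diagram.

\begin{lemma}\label{lem:reply}
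For every decisive play $\pi$ and every $a\in B$, there is $c\in B$ such that $(\pi,a,c)$ is decisive.
\end{lemma}
\begin{proof}
Let $\pi$ have $n$ rounds. We need $c$ such that every $\phi$ with $\Q_{n+1}\phi$ false fails at $(\pi,a,c)$. If there is no such $\phi$, any $c$ will do. Otherwise there are finitely many up to equivalence; let $\psi$ be their disjunction. By \eqref{eq:prime}, the sentence $\Q_n\exists y_{n+1}\forall x_{n+1}\,\psi$ is false. As $\pi$ is decisive, $\exists y_{n+1}\forall x_{n+1}\,\psi$ fails at $\pi$. So $\psi$ fails at $(\pi,a,c)$ for some $c$.
\end{proof}

Let $b_1,b_2,\ldots$ list every element of $B$ infinitely often. Lemma~\ref{lem:reply} supplies replies $u_1,u_2,\ldots$ such that $(b_1,u_1,\ldots,b_m,u_m)$ is decisive for every $m$. A \emph{subplay} is a play, possibly empty, of the form
\[
(b_{k_1},u_{i_1},\ldots,b_{k_n},u_{i_n})\qquad\text{with}\qquad k_1\leq i_1<k_2\leq i_2<\dots<k_n\leq i_n .
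\]

\begin{lemma}\label{lem:sub}
Every subplay is decisive. If $\pi$ is a subplay and $a\in B$, then $(\pi,a,u_i)$ is a subplay for all sufficiently large $i$.
\end{lemma}
\begin{proof}
If $\phi$ holds at the displayed subplay, then $\phi(y_{k_1},x_{i_1},\ldots,y_{k_n},x_{i_n})$ holds at $(b_1,u_1,\ldots,b_m,u_m)$ for $m=i_n$. It is therefore true under $\Q_m$. Deleting the unused quantifiers gives $\Q_n\phi$. For the second claim, choose $k$ beyond the indices of $\pi$ with $b_k=a$, and take any $i\geq k$.
\end{proof}

Keep the set of subplays fixed from now on. Lemma~\ref{lem:sub} then remains true when we replace $(u_i)$ by an infinite subsequence, as we shall do freely.

A \emph{rule} is a condition on Universal's next move that he can meet in every position, and that can be tested in polynomial time from the diagram of the moves up to and including that one. A play is \emph{obedient} if all his moves follow the rule. A \emph{copy} of a play is a subplay with the same diagram.

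\begin{lemma}\label{lem:rule}
If there is a rule for which every obedient play has a copy, then $\MC(\B)$ is in NP.
\end{lemma}
\begin{proof}
If an input $\Q_n\theta$ is true, then Existential wins against an obedient opponent, so $\theta$ holds at some obedient play. The converse holds because a play with a copy is decisive. So it suffices to guess a diagram and check that it is obedient and satisfies $\theta$.
\end{proof}

Suppose first that some element $u$ occurs infinitely often in $(u_i)$. Use the rule that every move of Universal equals his first. By homogeneity, an automorphism sends that first move to $u$. It maps an obedient play to one of the form $(a_1,u,\ldots,a_n,u)$, which is a subplay by Lemma~\ref{lem:sub}. So Lemma~\ref{lem:rule} applies.

In the remaining case we pass to a subsequence in which the $u_i$ are pairwise distinct. We build copies round by round. By Lemma~\ref{lem:sub}, we may use any element for a move of Existential, and then any sufficiently late $u_i$ for the move of Universal.

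\subsection{Equality and temporal languages}

Equality languages are temporal languages, so they need no separate treatment. The rule that emerges here is the one used in \cite{BKMMW}.

\begin{lemma}\label{lem:temporal}
If $\B$ is a first-order reduct of $(\mathbb{Q};<)$ on which $\vee$ does not break, then $\MC(\B)$ is in NP.
\end{lemma}
\begin{proof}
Pass to a strictly monotone subsequence of $(u_i)$. Reversing the order if necessary, assume that it is increasing. The set $I=\{a\in\mathbb{Q}: a<u_i\text{ for some }i\}$ is a dense order without endpoints and contains every $u_i$.

Use the rule that Universal plays above all earlier moves. We copy an obedient play inside $I$. A move of Existential can be matched because $I$ is dense and has no endpoints. A move of Universal is matched by any sufficiently late $u_i$, since this exceeds the finitely many elements of $I$ chosen so far. Now apply Lemma~\ref{lem:rule}.
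\end{proof}

\subsection{The Random Graph}

\begin{lemma}\label{lem:random}
If $\B$ is a first-order reduct of $(V;E)$ on which $\vee$ does not break, then $\MC(\B)$ is in NP.
\end{lemma}
\begin{proof}
Since $V$ is countable, we can pass to a diagonal subsequence of $(u_i)$ along which, for each vertex $v$, the truth value of $E(v,u_i)$ is eventually constant. Call this value, $0$ or $1$, the \emph{colour} of $v$. Pass to a further subsequence in which all $u_i$ have the same colour $s$.

There are a colour $t$ and a finite set $F\subseteq V$ with the following property.
\begin{itemize}
\item[$(*)$] For all disjoint finite $X,Y\subseteq V\setminus F$, some vertex of colour $t$ outside $F\cup X\cup Y$ is adjacent to all of $X$ and none of $Y$.
\end{itemize}
This is the usual argument for the pigeonhole property of the Random Graph (see \cite{Cameron}). Try $t=0$ and $F=\emptyset$. If some pair $X_0,Y_0$ violates $(*)$, take $t=1$ and $F=X_0\cup Y_0$ instead. The extension property for $X\cup X_0$ and $Y\cup Y_0$ then gives the required vertex, which cannot have colour $0$.

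In a play, \emph{label} a vertex $s$ if Universal was the first to play it, and $t$ if Existential was. Use the rule that Universal plays a new vertex whose neighbours among the earlier vertices are exactly those labelled $1$. The extension property allows him to do so.

We copy an obedient play inside $V\setminus F$, matching each vertex with one whose colour equals its label. If Existential repeats a vertex, we repeat its match. If she plays a new vertex, $(*)$ gives a new vertex of colour $t$ with the required adjacencies. For a move of Universal, take a sufficiently late $u_i$. It is new, lies outside $F$ and has colour $s$. By the definition of colour, its neighbours among the vertices chosen so far are exactly those of colour $1$, as required. Now apply Lemma~\ref{lem:rule}.
\end{proof}

\begin{theorem}\label{thm:infinite}
Let $\B$ be any first-order reduct of $(\mathbb{Q};<)$ or of the Random Graph. Then $\MC(\B)$ is in Logspace, NP-complete, co-NP-complete or Pspace-complete, under the same four conditions as in Theorem~\ref{thm:finite}.
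\end{theorem}
\begin{proof}
Argue as for Theorem~\ref{thm:finite}, with Lemma~\ref{lem:temporal} or~\ref{lem:random} in place of Lemma~\ref{lem:finite}.
\end{proof}

\section{Final remarks}\label{sec:final}

The authors of \cite{BKMMW} point out that their proof does not show how to decide which connectives break on a given finite structure. Lemma~\ref{lem:finite} does. Assume that some relation is non-empty, since otherwise nothing breaks, and let $k$ be the largest arity. For $u\in B$, let $\delta_u$ be the conjunction of all atoms in variables $y_a$ $(a\in B)$ and $x_1,\ldots,x_k$ that hold when $y_a=a$ and every $x_i=u$. Then $\vee$ does not break iff
\[
\exists(y_a)_{a\in B}\,\forall x_1\ldots\forall x_k\ \delta_u
\]
is true for some $u$. Necessity follows from Lemma~\ref{lem:finite}. For sufficiency, let $h(a)$ be the winning value of $y_a$. Applying $h$ to values that satisfy $\Phi[u]$ keeps every true atom true, whatever Universal plays. So $\Phi[u]$ implies $\Phi$ for every prenex $\Phi$, and the existential prefix of $\Phi[u]$ distributes over $\vee$. This is the $A$-shop criterion of \cite{MM18}. The test for $\wedge$ is dual.

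The final remarks of \cite{BKMMW} also ask how to prove that $\vee$ breaks on $(V;R)$, where $R$ consists of the quadruples that have a repeated entry or induce a triangle plus an isolated vertex. In fact $\vee$ does not break there. Use the rule that Universal plays a new vertex with no edges to earlier ones, and suppose that a quantifier-free $\theta$ holds at an obedient play $(a_1,c_1,\ldots,a_n,c_n)$. In an arbitrary run of the game, let $h$ send each $c_i$ to Universal's actual $i$th move, and all other vertices to one fixed vertex. Existential can play $h(a_j)$ in round $j$, because $a_j=c_i$ forces $i<j$. A triangle has at least two vertices outside the independent set $\{c_1,\ldots,c_n\}$, so $h$ sends every tuple of $R$ to one with a repeated entry. Hence she wins. Thus $\Q_n\theta$ is true iff $\theta$ holds at some obedient play, and this condition distributes over $\vee$. On the other hand, $\forall z\forall w\,R(x,y,z,w)$ defines $x=y$, so the sentence $\forall x\forall y\exists z\,(z=x\wedge z=y)$ from \cite{BKMMW} shows that $\wedge$ breaks. By Theorem~\ref{thm:infinite}, $\MC(V;R)$ is NP-complete.

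Lemmas~\ref{lem:reply} and~\ref{lem:sub} hold, with the same proofs, for every countable $\omega$-categorical template on which $\vee$ does not break. The passage from the sequence $(u_i)$ to a rule is specific to $(\mathbb{Q};<)$ and $(V;E)$. We do not know whether the tetrachotomy extends to all first-order reducts of finitely bounded homogeneous structures.

\begin{thebibliography}{9}

\bibitem{BHR}
M.~Bodirsky, M.~Hermann and F.~Richoux.
Complexity of existential positive first-order logic.
\emph{Journal of Logic and Computation} 23(4), 2013. Numbering as in arXiv:1011.4757.

\bibitem{BKMMW}
M.~Bodirsky, M.~Kozik, F.~Madelaine, B.~Martin and M.~Wrona.
Model-checking positive equality free logic on a fixed structure (direttissima).
arXiv:2408.13840, 2024.

\bibitem{Buss}
S.~R. Buss.
The Boolean formula value problem is in ALOGTIME.
In \emph{Proceedings of STOC}, 1987.

\bibitem{Cameron}
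P.~J. Cameron.
The random graph.
In \emph{The Mathematics of Paul Erd\H{o}s II}, Springer, 1997.

\bibitem{Cook}
S.~A. Cook.
The complexity of theorem-proving procedures.
In \emph{Proceedings of STOC}, 1971.

\bibitem{MM11}
F.~Madelaine and B.~Martin.
A tetrachotomy for positive first-order logic without equality.
In \emph{Proceedings of LICS}, 2011.

\bibitem{MM18}
F.~Madelaine and B.~Martin.
On the complexity of the model checking problem.
\emph{SIAM Journal on Computing} 47(3):769--797, 2018.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of STOC}, 1973.

\end{thebibliography}

\end{document}
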